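# A short convergence proof for the primal-dual algorithm with local domains on signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ren, Li, Xi, Pan and Shao showed that a primal-dual algorithm with fixed step size solves smooth convex problems with local domains on structurally balanced signed networks. We give an elementary proof of their theorem for their whole range of step sizes, with gradients that are Lipschitz continuous only on the constraint sets. The projection inequality is applied once, at a point between the current iterate and a solution, and no cocoercivity is needed. As in the earlier proofs, the constraint qualification is taken to mean that some feasible point lies in the relative interior of every local constraint set. Existence of a Lagrange multiplier is in fact enough. An example shows that a relative interior point of the feasible set alone is not.

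**Key Words:** distributed optimization, signed network, primal-dual method, Lyapunov function, descent lemma.

## 1 Introduction

First-order methods let a network of agents minimize a sum of private convex functions by exchanging estimates with their neighbors. Local constraints were treated with diminishing step sizes in [1], and unconstrained problems with a fixed step size in [2]. Lei, Chen and Fang [3] combined local constraints with a fixed step size in a projected primal-dual algorithm. Ren, Li, Xi, Pan and Shao [4] carried this method over to problems with local domains [5] on signed networks [6]. Their convergence theorem ([4], Theorem 1) is the subject of this paper.

The proof in [4] follows [3]. It shifts the dual sequence by one step and shows that a matrix-weighted distance to a saddle point decreases. A shorter route rewrites the algorithm as a Condat–Vũ iteration [7, 8], for which a compact descent argument is given in ([9], Section 5.1). Both routes rest on cocoercivity of the gradient, that is, on the Baillon–Haddad theorem [10]. The classical form of that theorem needs a globally Lipschitz gradient, whereas [4] assumes Lipschitz continuity only on the constraint sets. To cover this case, either route must be supplemented by a restriction to the affine hull of the constraints and by the harder version of the theorem for open convex sets [11, 12].

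The contributions of this paper are twofold. First, we prove the theorem without cocoercivity. The idea is to test the projection at $(1-2\alpha)X_k+2\alpha X^*$, where $\alpha$ is the step size, $X_k$ is the iterate and $X^*$ is a solution. The resulting inequality has three terms, and each controls the increment of one nonnegative function. Second, we show by an example that the wording of the constraint qualification in [4] has to be understood as it is in the proofs of [3].

Several ingredients are borrowed. Zeng, Yi and Hong [13] added the augmented Lagrangian to a squared distance to analyze a continuous-time algorithm, and our Lyapunov function is a discrete-time relative of theirs. Gap functions also enter the Lyapunov analysis of the Chambolle–Pock method in [14]. The works [15, 16] use function values in place of cocoercivity for the forward-backward method. Testing at a convex combination of an iterate and a solution is familiar from accelerated methods, see, e.g., [17]. Our last step is Opial's argument [18].

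Section 2 collects the basic facts and states the problem. Section 3 recalls the algorithm, and Section 4 proves its convergence. Section 5 contains two examples, and Section 6 concludes.

*Notations:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|B\|$ for the spectral norm of a matrix $B$. For $x\in\mathbb R^n$ and $S\subseteq\{1,\dots,n\}$, $x_S$ is the subvector indexed by $S$. For a nonempty closed convex set $C$, $\mathrm P_C$ is the projection onto $C$. The relative interior is denoted by $\operatorname{ri}$.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Let $G(\mathcal V,E)$ be an undirected graph on $\mathcal V=\{1,\dots,N\}$ without self-loops, with a sign $a_{ij}\in\{1,-1\}$ on each edge. It is *structurally balanced* [6] if the nodes can be split into two groups so that the negative edges are exactly those between the groups. Setting $\sigma_i=1$ on one group and $\sigma_i=-1$ on the other gives $a_{ij}=\sigma_i\sigma_j$ on every edge.

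We use the following textbook facts.

**Lemma 1.** *Let $C$ be a nonempty closed convex set.*

*(a) For every $z$ and every $y\in C$, we have $\langle \mathrm P_C(z)-z,\ \mathrm P_C(z)-y\rangle\le0$.*

*(b) If $h$ is differentiable and $\nabla h$ is $l$-Lipschitz on $C$, then*
$$h(y)-h(x)\le\langle\nabla h(x),y-x\rangle+\tfrac l2\|y-x\|^2,\qquad x,y\in C.$$

*Proof.* (a) The function $t\mapsto\|\mathrm P_C(z)+t(y-\mathrm P_C(z))-z\|^2$ is minimized over $[0,1]$ at $0$, so its derivative there is nonnegative. (b) Integrate $\langle\nabla h(x+t(y-x))-\nabla h(x),y-x\rangle\le lt\|y-x\|^2$ over $t\in[0,1]$. □

**Lemma 2.** *([19], Theorems 6.6, 7.2 and 23.4) For a convex set $C$ and a matrix $B$, we have $B(\operatorname{ri}C)=\operatorname{ri}(BC)$. A convex function $\psi:\mathbb R^P\to[-\infty,+\infty]$ that is finite at a point of $\operatorname{ri}\{\psi<+\infty\}$ has a subgradient at that point.*

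### 2.2 Problem Formulation

Agent $i$ holds an index set $S_i\subseteq\{1,\dots,n\}$, a function $f_i:\mathbb R^{|S_i|}\to\mathbb R$ and a closed convex set $\Omega_i\subseteq\mathbb R^{|S_i|}$. The problem is
$$\min_{x\in\mathbb R^n}\ f(x)=\sum_{i=1}^N f_i(x_{S_i})\qquad\text{s.t.}\quad x_{S_i}\in\Omega_i,\ i\in\mathcal V. \tag{1}$$
As in [4], it is assumed to have an optimal solution, with value $f^*$. Let $G_p(\mathcal V_p,E_p)$ be the subgraph induced by $\mathcal V_p=\{i:p\in S_i\}$. The assumptions are those of [4].

**Assumption 1.** *$G$ is structurally balanced, and each $G_p$ is connected.*

**Assumption 2.** *Each $f_i$ is convex and differentiable, and its gradient is Lipschitz continuous on $\Omega_i$.*

**Assumption 3.** *Some $\bar x\in\mathbb R^n$ satisfies $\bar x_{S_i}\in\operatorname{ri}\Omega_i$ for all $i\in\mathcal V$.*

In [4], Assumption 3 is worded as the existence of a relative interior point of the intersection of the local constraints. It serves only to obtain a saddle point from ([3], Lemma 3.3), whose proof uses it in the form stated above. Read word for word, it would hold for every feasible problem, and the theorem would be false (Example 2).

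## 3 Algorithm Design

We recall the construction of [4]. Agent $i$ keeps an estimate $x^i_{S_i}=(x^i_p)_{p\in S_i}$. Stack all estimates in $X\in\mathbb R^m$, where $m=\sum_i|S_i|$, and put
$$F(X)=\sum_{i=1}^Nf_i(\sigma_ix^i_{S_i}),\qquad C=\{X:\ \sigma_ix^i_{S_i}\in\Omega_i\ \text{ for all } i\}.$$
Let $P=\sum_p|E_p|$. Define $B\in\mathbb R^{P\times m}$ by letting $BX$ have the entries $x^i_p-a_{ij}x^j_p$, one for each $p$ and each $(i,j)\in E_p$ with $i<j$. Consider
$$\min\ F(X)\qquad\text{s.t.}\quad X\in C,\quad BX=0. \tag{2}$$

**Lemma 3.** *Under Assumption 1, problem (2) has optimal value $f^*$. A point $X$ solves (2) if and only if some solution $x$ of (1) satisfies $\sigma_ix^i_{S_i}=x_{S_i}$ for all $i$.*

*Proof.* We have $x^i_p-a_{ij}x^j_p=\sigma_i(\sigma_ix^i_p-\sigma_jx^j_p)$, and each $G_p$ is connected. So $BX=0$ if and only if there is an $x\in\mathbb R^n$ with $\sigma_ix^i_{S_i}=x_{S_i}$ for all $i$. In that case $F(X)=f(x)$, and $X\in C$ exactly when $x$ is feasible for (1). □

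**Lemma 4.** *Under Assumptions 1–3, there is a multiplier $\Lambda^*\in\mathbb R^P$ such that*
$$h(X):=F(X)+\langle\Lambda^*,BX\rangle-f^*\ \ge\ 0\qquad\text{for all }X\in C. \tag{3}$$

*Proof.* The function $\psi(y)=\inf\{F(X):X\in C,\ BX=y\}$ is convex, with $\{\psi<+\infty\}=BC$ and $\psi(0)=f^*$. The estimates $\sigma_i\bar x_{S_i}$ form a point of $\operatorname{ri}C$ in the kernel of $B$. By Lemma 2, $\psi$ has a subgradient $-\Lambda^*$ at $0$. Hence $F(X)\ge\psi(BX)\ge f^*-\langle\Lambda^*,BX\rangle$ on $C$. □

In compact form, Algorithm 1 of [4] is
$$X_{k+1}=\mathrm P_C\big\{X_k-\alpha\nabla F(X_k)-\alpha B^T(\Lambda_k+BX_k)\big\}, \tag{4}$$
$$\Lambda_{k+1}=\Lambda_k+\alpha BX_k. \tag{5}$$
It is started from zero in [4], and we allow any $(X_0,\Lambda_0)$. The block of $X_k$ held by agent $i$ is denoted by $x^{i,k}_{S_i}$. Note that $X_k\in C$ for $k\ge1$.

## 4 Convergence Analysis

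Let $l_r$ be the Lipschitz constant of $\nabla F$ on $C$. Let $\kappa_1=\|B\|^2$ be the largest eigenvalue of the Laplacian $B^TB$. Fix $\Lambda^*$ satisfying (3). For $\alpha\le\frac12$, the quadratic form
$$Q(v,r)=\|v\|^2+\langle v,r\rangle+\tfrac{1-\alpha}2\|r\|^2=\big\|v+\tfrac12r\big\|^2+\tfrac{1-2\alpha}4\|r\|^2$$
is nonnegative. For a solution $X^*$ of (2) and $k\ge1$, our Lyapunov function is the following sum of three nonnegative terms:
$$V_k(X^*)=\|X_k-X^*\|^2+h(X_k)+Q(\Lambda_k-\Lambda^*,BX_k). \tag{6}$$

**Theorem 1.** *([4], Theorem 1) Suppose that Assumptions 1–3 hold and that*
$$0<\alpha\le\frac12,\qquad \alpha<\frac2{2\kappa_1+l_r}. \tag{7}$$
*Then there is an optimal solution $x^*$ of (1) such that the iterates of (4)–(5) satisfy $\sigma_ix^{i,k}_{S_i}\to x^*_{S_i}$ for all $i\in\mathcal V$. The same holds if Assumption 3 is replaced by the existence of a multiplier satisfying (3).*

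*Proof.* We may assume that
$$\alpha(\kappa_1+l_r+2)\le2. \tag{8}$$
Indeed, if $P\ge1$, then $B$ has a row of norm $\sqrt2$, so $\kappa_1\ge2$ and (7) implies (8). If $P=0$, all terms containing $B$ vanish. Replacing $(\alpha,F,l_r)$ by $(\alpha/t,tF,tl_r)$ then changes neither the iterates nor the solutions. Since $\alpha l_r<2$, it gives (8) for large $t$.

Fix a solution $X^*$ of (2) and $k\ge1$. Set
$$u=X_k-X^*,\quad v=\Lambda_k-\Lambda^*,\quad r=BX_k=Bu,\quad d=X_{k+1}-X_k,\quad e=d+2\alpha u.$$
Since $\alpha\le\frac12$, the point $Y=(1-2\alpha)X_k+2\alpha X^*$ lies in $C$, and $X_{k+1}-Y=e$. Apply Lemma 1(a) to (4) at $Y$. As $\nabla h=\nabla F+B^T\Lambda^*$, we obtain
$$\tfrac1\alpha\langle d,e\rangle+\langle\nabla h(X_k),e\rangle+\langle v+r,Be\rangle\le0. \tag{9}$$

We match the three terms of (9) with the increments of the three terms of (6). First,
$$\|u+d\|^2-\|u\|^2=\tfrac1\alpha\langle d,e\rangle-\big(\tfrac1\alpha-1\big)\|d\|^2. \tag{10}$$

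Second, convexity and $h(X^*)=0$ give $\langle\nabla h(X_k),u\rangle\ge h(X_k)$. So Lemma 1(b), with $d=e-2\alpha u$, yields
$$h(X_{k+1})-h(X_k)\le\langle\nabla h(X_k),e\rangle-2\alpha h(X_k)+\tfrac{l_r}2\|d\|^2. \tag{11}$$

Third, one step takes $(v,r)$ to $(v+\alpha r,\,r+Bd)$ by (5). Expanding $Q$ and using $Be=Bd+2\alpha r$, we get
$$\begin{aligned}
Q(v+\alpha r,r+Bd)-Q(v,r)&=\langle v+r,Bd\rangle+2\alpha\langle v,r\rangle+(\alpha+\alpha^2)\|r\|^2+\tfrac{1-\alpha}2\|Bd\|^2\\
&\le\langle v+r,Be\rangle-\alpha(1-\alpha)\|r\|^2+\tfrac{\kappa_1}2\|d\|^2.
\end{aligned} \tag{12}$$

Add (10)–(12). The inner products have a nonpositive sum by (9), and the coefficient of $\|d\|^2$ is nonpositive by (8). Thus
$$V_{k+1}(X^*)\le V_k(X^*)-2\alpha h(X_k)-\alpha(1-\alpha)\|BX_k\|^2. \tag{13}$$

Hence $V_k(X^*)$ converges for every solution $X^*$, and $\{X_k\}$ is bounded. It also follows that $h(X_k)\to0$ and $BX_k\to0$. Every cluster point $X'$ of $\{X_k\}$ therefore satisfies $X'\in C$, $BX'=0$ and $F(X')=f^*$, so it solves (2).

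Let $X'$ and $X''$ be two cluster points. Only the first term of (6) depends on $X^*$, so
$$\|X_k-X'\|^2-\|X_k-X''\|^2=V_k(X')-V_k(X'')$$
converges. Along subsequences tending to $X'$ and to $X''$, its limit is $-\|X'-X''\|^2$ and $\|X'-X''\|^2$, respectively. Hence $X'=X''$. So the whole sequence $\{X_k\}$ converges to a solution of (2), and Lemma 3 provides $x^*$. □

**Remark 1.** The arguments of [3, 4, 9] work with the test point $X^*$. They then need
$$-\langle X_{k+1}-X^*,\nabla F(X_k)-\nabla F(X^*)\rangle\le\tfrac{l_r}4\|X_{k+1}-X_k\|^2,$$
which comes from the cocoercivity inequality
$$\|\nabla F(X)-\nabla F(Y)\|^2\le l_r\langle\nabla F(X)-\nabla F(Y),X-Y\rangle. \tag{14}$$
In the proof above, the Lipschitz condition enters only through Lemma 1(b) on the segment from $X_k$ to $X_{k+1}$. There is no weight matrix whose definiteness must be checked. Moreover, (13) shows directly that cluster points are optimal, so there is no need to pass to the limit in (4) or to identify a dual cluster point.

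**Remark 2.** In the variables $X_k$ and $\Lambda_k+2\alpha BX_k$, (4)–(5) is the Condat–Vũ iteration with both step sizes equal to $\alpha$ and with smooth term $F(X)+\frac{1-2\alpha}2\|BX\|^2$. If $\nabla F$ is $l_r$-Lipschitz on all of $\mathbb R^m$, the theory of [7] covers $\alpha\le\frac12$ with $\alpha(\kappa_1+l_r)<2$, which contains the range (7). We therefore make no claim to a new step size range.

## 5 Examples

The first example shows why the classical Baillon–Haddad theorem cannot simply be quoted under Assumption 2.

**Example 1.** Let $F(X)=\frac12(x_1+x_2)^2$ and $C=\mathbb R\times\{0\}$. On $C$ we have $\nabla F=(x_1,x_1)$, so $l_r=\sqrt2$. For $X=(1,0)$ and $Y=0$, inequality (14) reads $2\le\sqrt2$, which is false.

The second example shows that Assumption 3 cannot be weakened to the existence of a relative interior point of the feasible set.

**Example 2.** Take two agents joined by a positive edge, with $\sigma_1=\sigma_2=1$ and
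$$S_1=\{1,2,3\},\quad f_1=x_1,\quad \Omega_1=\{x:\ x_2\ge0,\ x_3\ge0,\ x_1^2\le x_2x_3\},$$
$$S_2=\{3\},\quad f_2=0,\quad \Omega_2=\{0\}.$$
The set $\Omega_1$ is a closed convex cone, and Assumptions 1 and 2 hold. The feasible set is the ray $\{(0,t,0):t\ge0\}$. It has relative interior points, and all its points are optimal.

Run (4)–(5) from zero with any $\alpha>0$. The estimate of agent 2 stays at $0$, and the estimate $x^k$ of agent 1 obeys
$$x^{k+1}=\mathrm P_{\Omega_1}\{x^k-\alpha(1,0,\mu_k)\},\qquad \mu_k=x_3^k+\alpha\sum_{j<k}x_3^j.$$
Suppose that $x^k$ converges to an optimal solution. Then $d^k=x^{k+1}-x^k\to0$ and $x_3^k\to0$, so $\mu_k/k\to0$. For $k\ge1$, the point $x^{k+1}+(-1,k,1/k)$ lies in the cone $\Omega_1$. Lemma 1(a) at this point gives
$$k\,d^k_2\ \ge\ \alpha+d_1^k-\frac{d_3^k+\alpha\mu_k}{k}.$$
The right side tends to $\alpha$, so $d^k_2\ge\alpha/(2k)$ for large $k$. Hence $x_2^k\to\infty$, a contradiction.

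If each $f_i$ is required to vary with all of its arguments, add $\min\{x_2,0\}^2+\min\{x_3,0\}^2$ to $f_1$ and $x_3^2$ to $f_2$. This changes neither the iterates nor the solutions.

## 6 Conclusion

We have reproved the convergence theorem of [4] for all step sizes satisfying (7), with gradients that are Lipschitz continuous only on the local constraint sets. The convergence argument uses convexity, the descent lemma and one projection inequality. The constraint qualification is needed only to supply a Lagrange multiplier, and Example 2 shows that it cannot simply be dropped.
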